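# The Minimax Risk of Graph Regularization in Multi-Task Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower and upper bounds are given for the minimax classification error in excess of the best margin risk in a graph-regularized class of linear transformations on an infinite dimensional Hilbert space. On every weighted graph the bounds agree up to a universal constant, provided the class contains all common classifiers of norm $\sqrt{12}$ and the sample size per task is at least the logarithm of the number of tasks. The known guarantee in terms of the Laplacian spectrum can be improved, for large samples at most quadratically. Graphs with the same spectrum can have polynomially different risks.

## 1 Introduction

Graph regularization ([4], [5]) places learning tasks on the vertices of a weighted graph and penalizes differences between the classifiers of adjacent tasks. Maurer [13] bounded the Rademacher complexity of the resulting class by the trace of the inverse regularized Laplacian. His inequality is an equality for orthonormal inputs, so as a distribution-free estimate of the Rademacher complexity it is final.

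The guarantee it gives for classification is not final. The Rademacher complexity registers variations between tasks which are far smaller than the margin, and on a strongly coupled graph these can account for most of the trace. This paper determines how much of the trace a learner has to pay for. We construct hard distributions on every graph and show that the resulting lower bound is attained.

### 1.1 Graph regularization and excess error

Let $H$ be a real, separable, infinite dimensional Hilbert space. Task $l\in\{1,\dots,m\}$ is a random pair $(X^l,Y^l)\in H\times\{-1,1\}$ with $\|X^l\|\le1$. The learner sees $n$ copies of each pair, and all $N=mn$ observations are independent. A linear transformation $V:H\to\mathbb R^m$ is identified with its rows $(v^1,\dots,v^m)\in H^m$.

Let $L$ be the Laplacian of symmetric weights $\omega_{lr}\ge0$, let $\eta,B>0$, and put
$$A=L+\eta I,\qquad \mathcal F=\{V:\ tr(V^*AV)\le mB^2\},\qquad R=B\sqrt{tr(A^{-1})/m}.$$
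For classifiers $h=(h^1,\dots,h^m)$ and the ramp function $\phi(u)=\min\{1,(1-u)_+\}$ write
$$\mathrm{er}(h)=\frac1m\sum_l\Pr\{h^l(X^l)\ne Y^l\},\qquad \mathrm{er}_\phi(V)=\frac1m\sum_l\mathbb E\,\phi\big(Y^l\langle v^l,X^l\rangle\big).$$
The margin distribution of $V$ is $F_V(a)=\frac1m\sum_l\Pr\{Y^l\langle v^l,X^l\rangle\le a\}$. Hats denote empirical versions. Our starting point is the following result of [13].

**Theorem 1.** *With probability at least $1-\delta$, every $V\in\mathcal F$ satisfies*
$$\mathrm{er}(\mathrm{sgn}\,V)\le\widehat{\mathrm{er}}_\phi(V)+\frac{2R}{\sqrt n}+\sqrt{\frac{9\ln(2/\delta)}{2N}}.$$

The best guarantee which any method can offer against the same benchmark is measured as follows.

**Definition 1.** *The minimax excess error is*
$$\Delta=\inf_{\hat h}\ \sup\ \Big(\mathbb E\,\mathrm{er}(\hat h)-\inf_{V\in\mathcal F}\mathrm{er}_\phi(V)\Big).$$
*The supremum is over the distributions of the $m$ tasks. The outer infimum is over all learning algorithms, which may be randomized and need not return linear classifiers.*

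### 1.2 Bounds on the minimax excess error

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_m$. For $\lambda,\mu>0$ define
$$g_l(\lambda)=\sum_{k:\lambda_k\le\lambda}\frac{u_k(l)^2}{\lambda_k},\qquad w_l(\mu)=\sup_{\lambda>0}\ g_l(\lambda)\exp\Big(-\frac{\mu^2\lambda}{g_l(\lambda)}\Big),$$
where a term with $g_l(\lambda)=0$ counts as zero. The supremum is attained at an eigenvalue. Set
$$\Gamma=\inf_{\mu>0}\left[\frac{\mu B^2}{\sqrt n}+\frac1m\sum_{l=1}^m\min\Big\{1,\frac{w_l(\mu)}{\mu\sqrt n}\Big\}\right].\tag{1}$$
Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants. This is the main result.

**Theorem 2.** *(I) For every weighted graph, every $n\ge1$ and $B^2\ge12\eta$,*
$$c\,\chi\,\Gamma\le\Delta\le C\,\Gamma,\qquad\text{where }\ \chi=\min\Big\{1,\sqrt{\frac{n}{\ln(e/\Gamma)}}\Big\}.$$
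*In particular $\Delta\asymp\Gamma$ if $n\ge\ln(1/\Gamma)$ or $n\ge\ln m$.*

*(II) Let $A$ be any positive definite matrix and $B>0$. For all task distributions and every $a\in\mathbb R$,*
$$\mathbb E\sup_{V\in\mathcal F}\big(F_V(a)-\hat F_V(a+1/4)\big)\le C\big(\Gamma+N^{-1/2}\big).$$

The condition $B^2\ge12\eta$ says that $\mathcal F$ contains $(v,\dots,v)$ whenever $\|v\|^2\le12$. The upper bound in (I) is attained by minimizing $\widehat{\mathrm{er}}_\phi$ over $\mathcal F$ and shifting the decision threshold by a random $\pm1/4$. By the bounded difference inequality, (II) also holds without the expectation, with probability $1-\delta$, after adding $\sqrt{\ln(1/\delta)/(2N)}$.

### 1.3 Interpretation of the bounds

If the exponential is deleted, $w_l$ becomes $(A^{-1})_{ll}$. Optimizing $\mu$ then gives $\Gamma\le2R/\sqrt n$, which is exactly the term in Theorem 1. The exponential discounts those modes of the graph which are too stiff to move a classifier across the margin. For symmetric graphs the discount has a closed form.

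**Corollary 1.** *If the weighted graph is vertex-transitive, then $\Gamma\asymp\min\{1,\Psi/\sqrt n\}$, where*
$$\Psi^2=\max_{1\le k\le m}\ \frac{\ln(1+\lambda_k/B^2)}{\lambda_k/B^2}\cdot\frac{B^2}{m}\sum_{i\le k}\frac1{\lambda_i}.$$

The example treated in [13] is the complete graph with $\omega_{lr}=\theta/m$. Here $\rho=B/\sqrt{\theta+\eta}$ bounds the root mean square distance of the classifiers from their mean. For $m\ge2$ and $B^2\ge12\eta$ we get
$$R\asymp\frac{B}{\sqrt{m\eta}}+\rho,\qquad\Psi\asymp\frac{B}{\sqrt{m\eta}}+\rho^2\sqrt{\ln(1+\rho^{-2})}.\tag{2}$$
For closely related tasks the cost of heterogeneity is thus almost the square of what Theorem 1 suggests. The logarithm is necessary in the range where $\Delta\asymp\Gamma$.

Next take the $d$-dimensional discrete torus with unit weights, $B\le1$, $\eta=B^2/12$ and side length at least $\max\{3,1/B\}$. Up to constants depending on $d$:

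| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $R$ | $B^{1/2}$ | $B\sqrt{\ln(e/B)}$ | $B$ | $B$ |
| $\Psi$ | $B^{1/2}$ | $B$ | $B^{3/2}$ | $B^2\sqrt{\ln(e/B)}$ |

The trace bound has critical dimension two, whereas the true risk has critical dimension four. Heuristically, reversing a decision on a cube of side $t$ costs energy $t^{d-2}$, while the noise in the cube has size $t^{d/2}$. This is the comparison made by Larkin [9] and by Imry and Ma [8] for disordered media.

For general graphs the improvement is limited, and it cannot be read off from the spectrum.

**Corollary 2.** *(i) For every graph, $B^2\ge12\eta$ and $n\ge\max\{\ln m,(mR)^2\}$, we have $\Delta\ge c\min\{R,R^2\}/\sqrt n$.*

*(ii) Let $B=1$, $\eta=1/12$ and $m=t^3$ with an integer $t\ge2$. There are two connected weighted graphs with the same Laplacian spectrum such that, for all $n\ge\ln m$,*
$$\Delta\asymp\sqrt{\frac{\ln m}{mn}}\ \text{ on the first},\qquad\Delta\asymp\frac{1}{m^{1/3}\sqrt n}\ \text{ on the second}.$$

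The closest earlier work, besides [13], is that of Wang, Wang, Kolar and Srebro [17], who derive the trace bound for convex Lipschitz losses by stability. Yousefi et al. [18] obtain faster, distribution dependent rates from local Rademacher complexities under a Bernstein condition. For one task, tight margin bounds are due to Larsen and Schalburg [10], with lower bounds from [7]. Applied through the multi-task kernel of [4] at a constant noise level, such bounds do not improve on $R/\sqrt n$. We know of no earlier distribution-free bound of smaller order for this problem.

The principle that only the scale of the margin matters is classical [2]. Our lower bound combines Nash's differential inequality method ([14], [6]) with Assouad's method [1] and a sparse prior in the spirit of [3]. Our upper bound uses generic chaining [16], the Gaussian volume proof of the dual Sudakov inequality [11], and a negative offset as in [12].

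Section 2 collects the tools. Section 3 proves the lower bound, Section 4 the upper bounds, and Section 5 the corollaries.

## 2 Definitions, capacities and two classical theorems

We write $e^l$ for the canonical basis of $\mathbb R^m$ and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Measurability of suprema is assumed, as usual.

**Lemma 1.** *(i) Replacing $(A,B^2)$ by $(sA,sB^2)$ with $s>0$ leaves $\mathcal F$ and $\Gamma$ unchanged. The new bracket in (1) at $\mu$ is the old bracket at $s\mu$.*

*(ii) If $A=L+\eta I$ and $B^2\ge\eta$, then $1/(e\sqrt N)\le\Gamma\le1$.*

*Proof.* The new $w_l(\mu)$ is the old $w_l(s\mu)/s$, which gives (i). Letting $\mu\to0$ shows that $\Gamma\le1$. The constant eigenvector gives $g_l(\eta)\ge1/(m\eta)$, so $w_l(\mu)\ge(m\eta)^{-1}e^{-\mu^2\eta^2m}$. If $\mu\eta\sqrt m\le1$, then $w_l(\mu)/\mu\ge1/(e\sqrt m)$ for all $l$. Otherwise $\mu B^2\ge1/\sqrt m$. □

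By (ii), either of the conditions $n\ge\ln(1/\Gamma)$ and $n\ge\ln m$ implies $\ln(e/\Gamma)\le3n$. This justifies the last sentence of Theorem 2 (I).

For $A=L+\eta I$ let $P_t=e^{-tA}$ and $G=A^{-1}=\int_0^\infty P_t\,dt$. These matrices are symmetric with nonnegative entries, and the rows of $P_t$ sum to at most one. For $f\in\mathbb R^m$ and a set $S$ of tasks define
$$\mathcal E(f)=\langle f,Af\rangle=\frac12\sum_{l,r}\omega_{lr}(f_l-f_r)^2+\eta\sum_lf_l^2,\qquad \mathrm{cap}(S)=\min\{\mathcal E(f):f=1\text{ on }S\}.$$
Capacity increases with $S$.

**Lemma 2.** *For $a>0$ and nonnegative $u\in\mathbb R^m$:*

*(i) $\mathrm{cap}(S)\le\eta m$ and $\mathrm{cap}\{l\}=1/G_{ll}$.*

*(ii) $\mathrm{cap}\{u\ge a\}\le\mathcal E(u)/a^2$.*

*(iii) $\mathrm{cap}\{l:G_{lr}\ge a\}\le1/a$ for every $r$. Consequently $G_{lr}\le G_{ll}$.*

*Proof.* Part (i) follows from the constant function and the Cauchy-Schwarz inequality. Termwise comparison gives $\mathcal E(u\wedge a)\le\langle u\wedge a,Au\rangle\le\mathcal E(u)$, so the test function $(u\wedge a)/a$ proves (ii). For $u=Ge^r$ the middle term is at most $a$, which proves the first claim of (iii). For the second, take $a=G_{lr}$ and use (i). □

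We use two deep results. The first is Stein's maximal theorem for symmetric Markov semigroups [15, Chapter III], applied to $e^{-tL}$, which dominates $P_t$ entrywise.

**Theorem 3.** *For $f\ge0$ let $P^*f=\sup_{t\ge0}P_tf$, coordinatewise. For $1<p<\infty$ we have $\|P^*f\|_{\ell_p}\le C_p\|f\|_{\ell_p}$, where $C_p$ depends only on $p$.*

The second is Talagrand's majorizing measure theorem [16, Chapter 2].

**Theorem 4.** *Let $T$ be a bounded subset of a Euclidean space and $\mathbf g$ a standard Gaussian vector. There are sets $T_k$ with $|T_k|\le2^{2^k}$ and*
$$\sup_{f\in T}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(f,T_k)\le C\,\mathbb E\sup_{f\in T}\langle\mathbf g,f\rangle.$$

## 3 The lower bound

The hard distributions will hide independent binary decisions in groups of tasks. A group is useful if its capacity is small in relation to its size. Fix $\varepsilon=2^{-17}$ and define the score of a nonempty set $S$ by
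$$\mathrm{sc}(S)=\max_{0<s\le|S|}\ s^{-1/2}\exp\big(-\varepsilon\,\mathrm{cap}(S)^2/s\big).$$
The following lemma converts the spectral quantities $w_l$ into disjoint groups, with no assumption on the geometry of the graph.

**Lemma 3.** *There is a partition $\mathcal S$ of the tasks such that for every $M\ge1$*
$$\sum_l\min\{M,w_l(1)\}\le C\sum_{S\in\mathcal S}|S|\min\{M,\mathrm{sc}(S)\}.$$

*Proof.* Choose a set of maximal score, remove it, and repeat among the remaining tasks. Capacities always refer to the original graph. Let $y_l>0$ be the score of the block containing $l$. Every nonempty $S$ satisfies $\mathrm{sc}(S)\le\max_{l\in S}y_l$, because $S$ was still available when the first block meeting it was chosen.

It follows that for $\tau>0$ and $\kappa\ge1$,
$$\mathrm{cap}(S)\le1/\tau\ \text{ and }\ y\le\tau e^{1-\kappa}\text{ on }S\quad\Longrightarrow\quad|S|\le\frac{\varepsilon}{\tau^2\kappa}.\tag{3}$$
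Indeed, otherwise $s=\varepsilon/(\tau^2\kappa)$ is admissible and gives $\mathrm{sc}(S)\ge\tau\sqrt{\kappa/\varepsilon}\,e^{-\kappa}>\tau e^{1-\kappa}$.

Let $Z=\{l:y_l>1\}$ and $\bar y=\min\{1,y\}$. If $G_{ll}\ge1$, then (3) with $S=\{l\}$, $\tau=G_{ll}$ and $\kappa=1$ shows that $y_l>G_{ll}$. Hence $w_l(1)\le G_{ll}\le y_l$ on $Z$, and $G_{ll}<1$ off $Z$. It remains to prove
$$\sum_{l\notin Z}w_l(1)\le C\sum_l\bar y_l.\tag{4}$$

*Step 1: a summable majorant.* For $l\notin Z$ put
$$z_l=\sup_{t\ge0}\sum_{r\in Z}(P_t)_{lr}G_{lr},\qquad\beta_l=z_l+\big(P^*\sqrt{\bar y}\big)_l^2.$$
We claim that $\sum_{l\notin Z}\beta_l\le C\sum_l\bar y_l$. For the second summand this is Theorem 3 with $p=2$.

For the first, let $r\in Z$ and $\tau\in\{1/2,1/4,\dots\}$, and set
$$S_{r,\tau}=\{l\notin Z:\ \tau\le G_{lr}<2\tau,\ y_l\le\tau\}.$$
Lemma 2 (iii) and (3) give $|S_{r,\tau}|\le\tau^{-2}$. Hölder's inequality and Theorem 3 with $p=4/3$ then give $\sum_{l\in S_{r,\tau}}(P^*e^r)_l\le C\tau^{-1/2}$. If $l\notin Z$ belongs to no $S_{r,\tau}$ for a given $r$, then $G_{lr}<2y_l$, since $G_{lr}\le G_{ll}<1$. Therefore
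$$\sum_{l\notin Z}z_l\le2\sum_{l\notin Z}y_l+\sum_{r\in Z}\sum_\tau2\tau\cdot C\tau^{-1/2}\le C\sum_l\bar y_l.$$

*Step 2: a differential inequality.* Fix $l\notin Z$, write $\beta=\beta_l$, and let $\gamma(t)=(GP_t)_{ll}$, a decreasing function. We show that
$$\gamma(t)\ge16\beta\quad\Longrightarrow\quad-\gamma'(t)\ge4\gamma(t)^2\ln(\gamma(t)/\beta).\tag{5}$$
Fix such a $t$ and put $p=P_{t/2}e^l$ and $u=Gp$. Then $0\le u\le Ge^l$ and
$$\gamma:=\gamma(t)=\langle p,u\rangle=\mathcal E(u),\qquad-\gamma'(t)=\|p\|^2.$$
Regard $p$ as a measure of mass at most one, and set
$$\Lambda=\gamma/\beta\ge16,\qquad\kappa=1+\tfrac12\ln\Lambda\le\sqrt\Lambda,\qquad\nu=\sqrt{\varepsilon/\kappa}\ \|p\|/\gamma.$$
The set $Z$ contributes at most $z_l\le\beta$ to $\langle p,u\rangle$. With $U_x=\{r\notin Z:u_r>x\gamma\}$ we thus have
$$1\le\Lambda^{-1}+\int_0^\infty p(U_x)\,dx.$$
By Lemma 2 (ii), $\mathrm{cap}(U_x)\le1/\tau$ for $\tau=x^2\gamma$. Note also that $\sum_{r\notin Z}p_r\sqrt{y_r}\le\sqrt\beta$. Split $U_x$ into three parts.

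- On the part where $y>\tau$, the mass integrates over $x$ to at most $\sum_{r\notin Z}p_r\sqrt{y_r/\gamma}\le\Lambda^{-1/2}$.
- On the part where $y\le\tau\Lambda^{-1/2}=\tau e^{1-\kappa}$, the mass is at most $\nu x^{-2}$, by (3) and Cauchy-Schwarz.
- On the remaining part, (3) with $\kappa$ replaced by $1$ bounds the mass by $\nu\sqrt\kappa\,x^{-2}$, and Markov's inequality bounds it by $\Lambda^{-1/4}x^{-1}$. The geometric mean of these bounds is at most $\sqrt\nu\,x^{-3/2}$.

For $x\le1/4$ we bound the total mass of the last two parts by one instead. This gives
$$1\le\tfrac1{16}+\tfrac14+\tfrac14+4\nu+4\sqrt\nu,$$
which forces $\nu\ge2^{-7}$. Hence $\|p\|^2\ge8\kappa\gamma^2$, and (5) follows.

*Step 3: integration.* Let $\lambda>0$ and $\gamma=\gamma(1/\lambda)$. The spectral expansion gives $g_l(\lambda)\le e\gamma$. If $\gamma<16\beta$, the term with index $\lambda$ in $w_l(1)$ is at most $16e\beta$.

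Otherwise (5) shows that $t\mapsto1/\gamma(t)$ has derivative at least $4\ln(\gamma/\beta)$ on $[0,1/\lambda]$. Then $\lambda/\gamma\ge4\ln(\gamma/\beta)$, and
$$g_l(\lambda)e^{-\lambda/g_l(\lambda)}\le e\gamma\,e^{-\lambda/(e\gamma)}\le e\beta.$$
So $w_l(1)\le16e\beta_l$, and Step 1 gives (4). □

*Proof (of the lower bound in Theorem 2, part (I)).* The function $\mu\mapsto\frac1m\sum_l\min\{\sqrt n,w_l(\mu)/\mu\}$ is positive, continuous and nonincreasing, so it equals $\mu B^2$ at some $\mu$. By Lemma 1 (i) we may assume that this happens at $\mu=1$. The rescaling preserves $B^2/\eta$. Thus
$$\sum_l\min\{\sqrt n,w_l(1)\}=mB^2,\qquad\Gamma\le2B^2/\sqrt n.\tag{6}$$

*Choice of parameters.* By Lemma 3, $\sum_{S\in\mathcal S}|S|\min\{\sqrt n,\mathrm{sc}(S)\}\ge c_0mB^2$. Discard the blocks with score below $c_0B^2/2$. The remaining sum is at least $c_0mB^2/2$.

For a remaining block $S$ the score is attained at $s_0=\min\{|S|,2\varepsilon\,\mathrm{cap}(S)^2\}$. Put
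$$s=\max\{s_0,1/n\}\le|S|,\qquad\kappa=1+\varepsilon\,\mathrm{cap}(S)^2/s.$$
We claim that
$$\mathrm{cap}(S)\le\sqrt{s\kappa/\varepsilon},\qquad s^{-1/2}e^{-\kappa}\ge e^{-3/2}\min\{\sqrt n,\mathrm{sc}(S)\},\qquad\chi^2\kappa\le Cns.\tag{7}$$
The first inequality is immediate. If $s_0<|S|$, then $\kappa\le3/2$, and the other two follow. If $s_0=|S|$, then $s=|S|\ge1$ and $s^{-1/2}e^{1-\kappa}=\mathrm{sc}(S)\ge c_0\Gamma/4$ by (6). Hence $\kappa\le C\ln(e/\Gamma)$, and (7) holds again.

Attach $\lfloor|S|/s\rfloor\ge|S|/(2s)$ distinct indices $\alpha$ to each remaining block, and denote their parameters by $S_\alpha,s_\alpha,\kappa_\alpha$. By (7), $\sum_\alpha e^{-\kappa_\alpha}\sqrt{s_\alpha\kappa_\alpha}\ge c_1mB^2$. We can therefore choose $0<q_\alpha\le e^{-\kappa_\alpha}$ with
$$\sum_\alpha q_\alpha\sqrt{s_\alpha\kappa_\alpha}=c_2mB^2,\qquad c_2=\min\{c_1,\sqrt\varepsilon/192\}.\tag{8}$$
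Let $b_\alpha=c_3\chi\sqrt{\kappa_\alpha/(ns_\alpha)}$. By (7), a small universal $c_3$ ensures $b_\alpha\le1/2$ and $6ns_\alpha b_\alpha^2\le\kappa_\alpha$.

*The distributions.* Take orthonormal vectors $\psi_0,\psi_\alpha$ in $H$ and put $x_\alpha=(\psi_0+\psi_\alpha)/\sqrt2$. Draw independent signs $\xi_\alpha$ with $\Pr\{\xi_\alpha=1\}=q_\alpha$.

For each $\alpha$ with $l\in S_\alpha$, task $l$ produces the input $x_\alpha$ with probability $s_\alpha/|S_\alpha|$, together with a label of mean $\xi_\alpha b_\alpha$. With the remaining probability it produces the input $\psi_0/\sqrt2$ and the label $-1$. Let $\mathrm{er}^*$ be the Bayes error and $W=\frac1m\sum_\alpha q_\alpha s_\alpha b_\alpha$. Expectations below include the draw of $\xi$.

*No learner approaches the Bayes error.* We have
$$\mathbb E[\mathrm{er}(\hat h)-\mathrm{er}^*]\ge\frac1m\sum_\alpha\sum_{l\in S_\alpha}\frac{s_\alpha b_\alpha}{|S_\alpha|}\Pr\{\hat h^l(x_\alpha)\ne\xi_\alpha\}.$$
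Fix $\alpha$ and $l$, and condition on the other signs and on the learner's internal randomness. Let $Q_\pm$ be the laws of the sample given $\xi_\alpha=\pm1$. Then
$$\int\Big(\frac{dQ_+}{dQ_-}\Big)^2dQ_-=\Big(1+\frac{s_\alpha}{|S_\alpha|}\cdot\frac{4b_\alpha^2}{1-b_\alpha^2}\Big)^{n|S_\alpha|}\le e^{6ns_\alpha b_\alpha^2}\le\frac1{q_\alpha}.$$
If the event $\{\hat h^l(x_\alpha)=1\}$ has $Q_+$-probability $x$, Cauchy-Schwarz shows that its $Q_-$-probability is at least $q_\alpha x^2$. Since $q_\alpha\le1/2$, the probability of a mistake is at least $q_\alpha(1-x+x^2/2)\ge q_\alpha/2$. Hence $\mathbb E[\mathrm{er}(\hat h)-\mathrm{er}^*]\ge W/2$.

*The class comes closer.* Let $f_\alpha$ attain $\mathrm{cap}(S_\alpha)$. For a set $J$ of indices define $V_J$ by
$$v^l=\sqrt2\Big(-\psi_0+2\sum_{\alpha\in J}f_\alpha(l)\psi_\alpha\Big),\qquad\text{so that}\quad tr(V_J^*AV_J)=2\eta m+8\sum_{\alpha\in J}\mathrm{cap}(S_\alpha).$$
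On the support of task $l$, the functional $v^l$ equals $+1$ at the $x_\alpha$ with $\alpha\in J$, and $-1$ elsewhere. For $J=\{\alpha:\xi_\alpha=1\}$ this gives $\mathrm{er}_\phi(V_J)=\mathrm{er}^*$. If this $V_J$ is not in $\mathcal F$, we use $V_\emptyset\in\mathcal F$, whose excess over $\mathrm{er}^*$ is $\frac1m\sum_{\alpha\in J}s_\alpha b_\alpha$.

By Lemma 2 (i), $2\eta m+8\,\mathrm{cap}(S_\alpha)\le10\eta m\le\frac56mB^2$. So $\alpha\in J$ and $V_J\notin\mathcal F$ together imply
$$\sum_{\alpha'\in J\setminus\{\alpha\}}\mathrm{cap}(S_{\alpha'})>mB^2/48.$$
This event is independent of $\xi_\alpha$. By (7), (8) and Markov's inequality its probability is at most $1/4$. Consequently $\mathbb E[\inf_{\mathcal F}\mathrm{er}_\phi-\mathrm{er}^*]\le W/4$, and by (8) and (6),
$$\Delta\ge\frac W4=\frac{c_2c_3\,\chi B^2}{4\sqrt n}\ge c\,\chi\,\Gamma.\qquad\square$$

## 4 Bounding the margin distribution

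Fix $a\in\mathbb R$ and let $\ell_0(u)=1[u\le a]$ and $\ell_1(u)=1[u\le a+1/4]$. For a finite index set $J$, a set $T\subset\mathbb R^J$ and independent uniform signs $\sigma_i$, define
$$\mathcal M(T)=\mathbb E\sup_{f\in T}\sum_{i\in J}\min\{\sigma_i\ell_0(f_i),\sigma_i\ell_1(f_i)\}.$$
This quantity takes the place of the Rademacher complexity. It is controlled by approximations which may ignore all small errors. Write
$$\mathrm{dis}(f,T')=\min_{f'\in T'}\#\{i:|f_i-f'_i|>1/32\}.$$

**Lemma 4.** *Let $D\ge\max\{1,\sqrt{|J|}\}$ and $K=\lfloor\log_2D\rfloor$. Suppose $T_0,\dots,T_K\subset\mathbb R^J$ satisfy*
$$\ln|T_k|\le C_02^k,\qquad\sup_{f\in T}\sum_{k=0}^K\sqrt{2^k\,\mathrm{dis}(f,T_k)}\le C_0D.$$
*Then $\mathcal M(T)\le C'D$, where $C'$ depends only on $C_0$.*

*Proof.* Constants in this proof may depend on $C_0$. For $z\in\mathbb R^J$ put
$$\beta_i(z)=1[z_i\le a+1/8],\qquad O(z)=\{i:|z_i-a-1/8|\le1/16\}.$$
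Given $f\in T$, let $f^k\in T_k$ attain $d_k=\mathrm{dis}(f,T_k)$, and let $z=f^K$. The hypothesis gives $d_K\le CD$.

If $|f_i-z_i|\le1/32$, then $\ell_0(f_i)\le\beta_i(z)\le\ell_1(f_i)$, so the $i$-th summand in $\mathcal M$ is at most $\sigma_i\beta_i(z)$. If in addition $i\in O(z)$, then $\ell_0(f_i)=0$ and $\ell_1(f_i)=1$, so the summand equals $(\sigma_i-1)/2$. The whole sum is therefore at most
$$\langle\sigma,\beta(z)\rangle+\Xi(z)+2d_K,\qquad\Xi(z)=\sum_{i\in O(z)}\Big(\sigma_i\big(\tfrac12-\beta_i(z)\big)-\tfrac12\Big).\tag{9}$$
For fixed $z$ we have $\mathbb E\exp(2\Xi(z)+|O(z)|/2)=(e^{-1/2}\cosh1)^{|O(z)|}\le1$. Hence
$$\mathbb E\max_{z\in T_K}\big(\Xi(z)+|O(z)|/4\big)\le\tfrac12\ln|T_K|\le CD.\tag{10}$$

Suppose $f_i^k$, $f_i^{k-1}$ and $z_i$ are all within $1/32$ of $f_i$. Then $\beta_i(f^k)\ne\beta_i(f^{k-1})$ forces $i\in O(z)$. So
$$\|\beta(f^k)-\beta(f^{k-1})\|^2\le d_k+d_{k-1}+d_K+|O(z)|.$$
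Let $\zeta\ge0$ be the least number such that $\langle\sigma,x\rangle\le\zeta2^{k/2}\|x\|$ for all $k\le K$ and all $x\in\beta(T_k)-\beta(T_{k-1})$, where $\beta(T_{-1})=\{0\}$. Hoeffding's inequality gives
$$\Pr\{\zeta>u\}\le\sum_k\exp\big((2C_0-u^2/2)2^k\big),$$
so $\mathbb E\zeta^2\le C$. Telescoping yields
$$\langle\sigma,\beta(z)\rangle\le C\zeta\big(D+\sqrt{D|O(z)|}\big)\le C(\zeta+\zeta^2)D+|O(z)|/4.$$
Insert this in (9) and use (10). □

**Lemma 5.** *Let $z_i$ be finitely many vectors in a Euclidean space with $\|z_i\|^2\le s/b_i$, where $s,b_i>0$, and let $M>0$. There is a set $\mathcal N$ with $\ln|\mathcal N|\le C(1+sM)$ such that every $x$ with $\|x\|^2\le M$ has some $x'\in\mathcal N$ with*
$$\#\{i:|\langle x-x',z_i\rangle|>1/100\}\le8\sum_ie^{-2b_i}.$$

*Proof.* Consider the centered Gaussian measure with covariance $\tau^2I$, where $1/\tau=400\sqrt s$. The set $\{x:|\langle x,z_i\rangle|>1/200\}$ has measure at most $2e^{-2b_i}$. Let $U$ consist of the points which lie in at most $4\sum_ie^{-2b_i}$ of these sets.

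Then $U$ is symmetric, and by Markov's inequality it has measure at least $1/2$. By symmetry, $x+U$ has measure at least $\frac12e^{-\|x\|^2/(2\tau^2)}$. A maximal family $\mathcal N$ of points in the ball whose translates of $U$ are disjoint thus has at most $2e^{M/(2\tau^2)}$ elements. By maximality, every $x$ in the ball satisfies $x-x'\in U-U$ for some $x'\in\mathcal N$. □

*Proof (of Theorem 2, part (II)).* Put $\ell_\pm=(\ell_1\pm\ell_0)/2$. If $u$ and $u'$ are the margins of an observation and of an independent copy, then
$$\ell_0(u')-\ell_1(u)=\ell_+(u')-\ell_+(u)-\ell_-(u')-\ell_-(u).$$
Also $\sigma\ell_+-\ell_-=\min\{\sigma\ell_0,\sigma\ell_1\}$. Randomly exchanging the observations with their copies therefore gives
$$N\,\mathbb E\sup_V\big(F_V(a)-\hat F_V(a+1/4)\big)\le2\,\mathbb E\,\mathcal M(T),\qquad T=\big\{(\langle v^l,x_i^l\rangle)_{l,i}:V\in\mathcal F\big\},$$
where $x_i^l=Y_i^lX_i^l$. Fix these vectors. We may replace $H$ by their span.

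By Lemma 1 (i) it suffices to compare $\mathcal M(T)$ with the bracket in (1) at $\mu=\sqrt n$. So we must show that $\mathcal M(T)\le CD$, where
$$\tau_l=\min\{1,w_l(\sqrt n)/n\},\qquad D=\sqrt N+NB^2+n\sum_l\tau_l.$$
Tasks with $\tau_l>1/2$ account for at most $2D$ coordinates, each contributing at most one. We delete these coordinates and let $l$ range over the other tasks.

*Step 1: frequency bands.* Let $K=\lfloor\log_2D\rfloor$ and $t_j=2^j/D$, so that $t_K>1/2$. Let $j_l\le K$ be the least $j\ge0$ with $t_j\ge\tau_l$. Then
$$n\sum_lt_{j_l}\le N/D+2D\le3D.\tag{11}$$
If $g_l(t)>0$ and $x=nt/g_l(t)$, the definition of $\tau_l$ gives $t/\tau_l\le xe^x$, whence $\ln(et/\tau_l)\le2x$. Consequently
$$g_l(t_j)\le\frac{3nt_j}{1+j-j_l}\qquad(j\ge j_l).\tag{12}$$

Let $\Pi_0,\dots,\Pi_{K+1}$ be the spectral projections of $A$ for the intervals $(0,t_0],(t_0,t_1],\dots,(t_{K-1},t_K],(t_K,\infty)$. For $V\in\mathcal F$ the numbers $E_p=n\|A^{1/2}\Pi_pV\|_2^2$ sum to at most $D$. The element $f\in T$ belonging to $V$ is the sum over $p$ of the vectors with coordinates
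$$f^{[p]}_{li}=\langle(\Pi_pV)^l,x_i^l\rangle=\langle A^{1/2}\Pi_pV,z_{li}^p\rangle_2,\qquad z_{li}^p=(A^{-1/2}\Pi_pe^l)\otimes x_i^l.$$
Different bands are orthogonal, and $\sum_{p\le j}\|z_{li}^p\|_2^2\le g_l(t_j)$ for $j\le K$.

For each $j\in\{0,\dots,K\}$ we split $f_{li}$ into three parts: the low part $p\le j_l$, the middle part $j_l<p\le j$, and the high part $p>\max\{j,j_l\}$.

*Step 2: the low part.* This part, $f^{\rm lo}$, does not depend on $j$. By Cauchy-Schwarz, as in [13], and by (11) and (12),
$$\mathbb E\sup_V\langle\mathbf g,f^{\rm lo}\rangle\le\sqrt{D/n}\,\Big(n\sum_lg_l(t_{j_l})\Big)^{1/2}\le3D.$$
Theorem 4 supplies sets $T_k^{\rm lo}$ with $|T_k^{\rm lo}|\le2^{2^k}$ and
$$\sum_k2^{k/2}\,\mathrm{dist}(f^{\rm lo},T_k^{\rm lo})\le CD.\tag{13}$$

*Step 3: the middle and high parts.* Define
$$Q_j=8n\sum_{l:j_l<j}e^{-2(j-j_l)},\qquad a_j=\sum_p2^{-|j-p|/2}E_p+t_jQ_j+2^{-j/2}D.$$
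The $a_j$ depend on $V$. By (11), $\sum_{j\le K}a_j\le CD$.

The middle part vanishes if $j_l\ge j$. Otherwise it equals $\langle\Theta_j,z_{li}\rangle_2$, where
$$\Theta_j=\sqrt n\sum_{p\le j}2^{-(j-p)/4}A^{1/2}\Pi_pV,\qquad z_{li}=\frac1{\sqrt n}\sum_{j_l<p\le j}2^{(j-p)/4}z_{li}^p.$$
Here $\|\Theta_j\|_2^2\le a_j$. From (12) and $1+j-j_l\le(1+j-p)(1+p-j_l)$ we get
$$\|z_{li}\|_2^2\le3t_j\sum_{j_l<p\le j}\frac{2^{-(j-p)/2}}{1+p-j_l}\le\frac{Ct_j}{1+j-j_l}.$$
Apply Lemma 5 with $s=Ct_j$ and $M=2^k/t_j$. We obtain a set $\mathcal N_{jk}$ of coordinate vectors, independent of $V$, with $\ln|\mathcal N_{jk}|\le C2^k$. Whenever $t_ja_j\le2^k$, some member of $\mathcal N_{jk}$ is within $1/100$ of the middle part on all but $Q_j\le a_j/t_j$ coordinates.

The high part has Euclidean norm at most
$$\sum_{p>j}\sqrt n\,\|\Pi_pV\|_2\le\sum_{p>j}\sqrt{E_p/t_{p-1}}\le C\sqrt{a_j/t_j}.$$
It therefore exceeds $1/100$ in absolute value on at most $Ca_j/t_j$ coordinates.

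*Step 4: assembling the approximations.* Let
$$T_k=T_k^{\rm lo}+\bigcup_{j\le\min\{2k,K\}}\mathcal N_{jk},$$
so that $\ln|T_k|\le C2^k$. Given $V$ and $k\le K$, let $j(k)$ be the largest $j\le K$ with $t_ja_j\le2^k$. Since $t_ja_j\ge2^{j/2}$, we have $j(k)\le2k$. Since $3/100<1/32$,
$$\mathrm{dis}(f,T_k)\le C\,\mathrm{dist}(f^{\rm lo},T_k^{\rm lo})^2+C\,a_{j(k)}/t_{j(k)}.$$
We now bound the sum in Lemma 4. The first term on the right is handled by (13). For the rest, group the indices $k$.

- If $j(k)=j<K$, then $2^k<2t_ja_{j+1}$. These indices contribute at most $C\sqrt{a_ja_{j+1}}$ together, and the sum over $j$ is at most $CD$.
- The indices with $j(k)=K$ contribute at most $C\sqrt{Da_K/t_K}\le CD$.
- If $j(k)$ does not exist, then $2^k<t_0a_0\le C$. Using $\mathrm{dis}\le N$, these indices contribute at most $C\sqrt N\le CD$.

Lemma 4 gives $\mathcal M(T)\le CD$. □

*Proof (of the upper bound in Theorem 2, part (I)).* Let $\hat V$ minimize $\widehat{\mathrm{er}}_\phi$ over $\mathcal F$. Return $\hat h^l(x)=\mathrm{sgn}(\langle\hat v^l,x\rangle+\sigma/4)$, where $\sigma$ is an independent uniform sign. Averaged over $\sigma$, the error is at most $\frac12(F_{\hat V}(-1/4)+F_{\hat V}(1/4))$.

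Apply part (II) with $a=\pm1/4$, and note that $\frac12(1[u\le0]+1[u\le1/2])\le\phi(u)$. With Lemma 1 (ii) this gives
$$\mathbb E\,\mathrm{er}(\hat h)\le\mathbb E\,\widehat{\mathrm{er}}_\phi(\hat V)+C\Gamma\le\inf_{V\in\mathcal F}\mathrm{er}_\phi(V)+C\Gamma.\qquad\square$$

## 5 Particular graphs

*Proof (of Corollary 1).* By transitivity every spectral projection has constant diagonal. With $\bar g_k=\frac1m\sum_{i\le k}1/\lambda_i$, all the $w_l$ therefore equal $w(\mu)=\max_k\bar g_ke^{-\mu^2\lambda_k/\bar g_k}$. Thus
$$\Gamma=\min\Big\{1,\ n^{-1/2}\inf_\mu\big(\mu B^2+w(\mu)/\mu\big)\Big\}.$$
The infimum lies between $\mu_*B^2$ and $2\mu_*B^2$, where $\mu_*^2B^2=w(\mu_*)$. Solving for each $k$ separately gives $\mu_*^2=\max_kx_k\bar g_k/\lambda_k$, where $x_ke^{x_k}=\lambda_k/B^2$. Finally, $e^x-1\le xe^x\le e^{2x}-1$ shows that $x_k\asymp\ln(1+\lambda_k/B^2)$. □

For the complete graph, $A$ has the simple eigenvalue $\eta$ and all other eigenvalues equal $\theta+\eta$. This gives (2).

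On the torus of side $b$, the Laplacian has eigenvalues $\sum_{j\le d}4\sin^2(\pi k_j/b)$. The fraction of them not exceeding $t$ is of order $t^{d/2}$ for $\eta\le t\le4d$. Summing over dyadic intervals, we find for $2\eta\le\lambda\le4d+\eta$ that $g_l(\lambda)$ is of order
$$1/B\quad(d=1),\qquad\ln(1+\lambda/B^2)\quad(d=2),\qquad\lambda^{d/2-1}\quad(d\ge3).$$
Now $\Psi^2=\sup_\lambda B^4\lambda^{-1}\ln(1+\lambda/B^2)\,g_l(\lambda)$. Up to constants depending on $d$, the supremum is attained at $\lambda=2\eta$ for $d\le3$ and at $\lambda=4d+\eta$ for $d\ge4$. Together with $R^2=B^2g_l(4d+\eta)$ this gives the table.

*Proof (of Corollary 2).* (i) Multiply the bracket in (1) by $\sqrt n$. If one of the minima equals one, the result is at least $\sqrt n/m\ge R$. If $\mu\ge R^2/(4B^2)$, it is at least $R^2/4$.

In the remaining case, note that $g_l(2/G_{ll})\ge G_{ll}/2$, so $w_l(\mu)\ge G_{ll}/(2e)$ whenever $G_{ll}\ge2\mu$. Hence
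$$\frac1m\sum_lw_l(\mu)\ge\frac{R^2/B^2-2\mu}{2e}\ge\frac{R^2}{4eB^2}.$$
The result is then at least $\mu B^2+R^2/(4e\mu B^2)\ge R/\sqrt e$. Now apply Theorem 2 (I).

(ii) Partition the tasks into $t^2$ blocks. Let $\Pi$ project onto the vectors which are constant on blocks, and $\Pi_0$ onto the constants. Then
$$L=(t-\eta)(I-\Pi_0)+(t^3-t)(I-\Pi)$$
is a Laplacian with strictly positive weights. Whatever the block sizes, $A$ has eigenvalues $\eta,t,t^3$ with multiplicities $1,\ t^2-1,\ t^3-t^2$. In particular $R\asymp1/t$.

If all blocks have size $t$, the graph is vertex-transitive. The three eigenvalues give candidates for $\Psi^2$ of order $t^{-3}$, $t^{-3}\ln t$ and $t^{-5}\ln t$. Hence $\Gamma\asymp\sqrt{\ln m/(mn)}$.

If instead $t^2-1$ blocks are singletons, each singleton $l$ has $\Pi e^l=e^l$, so $g_l(t)\ge1/t$. For $\mu\le1/t$ this gives $w_l(\mu)/\mu\ge1/e$ on a fraction $(t^2-1)/t^3$ of the tasks. For $\mu>1/t$ the first term in (1) exceeds $1/(t\sqrt n)$. Together with $\Gamma\le2R/\sqrt n$ we get $\Gamma\asymp1/(t\sqrt n)$. Theorem 2 (I) applies to both graphs. □

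The complete graph also shows that the factor $\chi$ cannot be deleted. For $V\in\mathcal F$, the mean $\bar v$ of the rows satisfies $\|\bar v\|^2\le B^2/\eta$, and all but $16\rho^2m$ rows lie within $1/4$ of $\bar v$.

Minimize the empirical loss $\phi(u+1/4)$ over common classifiers with this norm bound, and randomize the threshold as in Section 4. At margin $u$ the error probability is at most $\phi(u+1/4)$. The standard Rademacher bound for a Hilbert ball therefore gives
$$\Delta\le16\rho^2+CB/\sqrt{N\eta}.$$
For $n=1$, small $\rho$ and sufficiently large $m$, this is of order $\chi\Gamma$, while $\Gamma\asymp\rho^2\sqrt{\ln(1/\rho)}$.

## 6 Conclusion

For $B^2\ge12\eta$ and $n\ge\min\{\ln m,\ln(1/\Gamma)\}$, formula (1) gives the minimax excess error of graph regularization on every weighted graph, up to a universal constant. Two questions remain open.

- For smaller $n$ the bounds differ by the factor $\chi$. The complete graph shows that $\Gamma$ is then not always the right order, and we have no formula which covers this range on all graphs.
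- The learner attaining the upper bound minimizes the nonconvex ramp loss. We do not know whether an efficient algorithm achieves an excess of order $\Gamma$, even over the larger benchmark given by the hinge loss.

## References

1. P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296, 1983.
2. P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory* 44, 1998.
3. D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 1994.
4. T. Evgeniou, C. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. *JMLR* 6, 2005.
5. T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.
6. A. Grigor'yan. Heat kernel upper bounds on a complete non-compact manifold. *Revista Matemática Iberoamericana* 10, 1994.
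7. A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
8. Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters* 35, 1975.
9. A. I. Larkin. Effect of inhomogeneities on the structure of the mixed state of superconductors. *Soviet Physics JETP* 31, 1970.
10. K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
11. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
12. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
13. A. Maurer. The Rademacher complexity of linear transformation classes. *COLT*, 2006.
14. J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80, 1958.
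15. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton University Press, 1970.
16. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
17. W. Wang, J. Wang, M. Kolar and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.
18. N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR* 19, 2018.
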